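# Approximating the Wasserstein Distance to Demographic Parity and to Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider reweighting a dataset so that all protected groups have nearly the same outcome distribution, while moving the data as little as possible in Wasserstein distance. The problem is nonconvex, and FairWASP-PW treats it by local search. Finding the nearest product distribution on a finite product space is a special case.

We give a deterministic $(1+\delta)$-approximation scheme for any number of groups and outcomes. It returns real-valued weights that satisfy the parity constraints exactly. On inputs of length $N$ it takes time $N^{O(\log N)}$ when $\delta$, the Wasserstein order, and an overlap parameter $\kappa$ are fixed. Product metrics have $\kappa=1$, whatever their dimension or diameter. For them the time becomes polynomial if the outcome is categorical or has bounded dimension.

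Under the Exponential Time Hypothesis, the exponent $\log N$ is optimal for small $\delta$, up to a power of $\log\log N$. This holds even for the Euclidean 2-Wasserstein distance to independence on a given finite product set. Under the same hypothesis, the best ratio attainable in polynomial time is $\Theta(\kappa)$ for large constant $\kappa$.

## 1 Introduction

A data owner who may not edit records can still decide how much each record counts. FairWASP (Xiong et al. 2024a) chooses these weights by minimizing the Wasserstein distance to the original data subject to demographic parity. If every group must match a prescribed outcome distribution, the real-valued problem is a linear program (LP).

Parity itself only asks the groups to agree with one another. In this pairwise version, the common outcome distribution and the group sizes are both unknown, and the feasible set is not convex. Xiong et al. search over the common distribution with the Nelder–Mead method. That search is designed for few outcomes and has no global guarantee.

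We ask how well the closest fair reweighting can be approximated, including when groups are intersectional and outcomes are scores with many values. At zero tolerance, parity is independence. The question therefore includes the computation of the Wasserstein distance to an independence model (Çelik et al. 2021).

**Contributions.** Throughout, $N$ is the input length, the Wasserstein order $p$ is fixed, and weights are real-valued. The overlap parameter $\kappa$ is defined in Section 3 and equals 1 for product metrics.

1. We find a fair reweighting within a factor $1+\delta$ of the global optimum in time $N^{O((\kappa/\delta)^{2p}\log N)}$ (Section 4). To our knowledge, this is the first multiplicative approximation scheme for unboundedly many groups and outcomes under general metrics.
2. For fixed $\kappa$ and $\delta$, we obtain polynomial time if there are boundedly many groups or outcomes. The same holds for product metrics with a categorical or bounded-dimensional outcome (Section 5).
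3. We extend the quasi-polynomial scheme to independence of any number of variables, for product metrics and an explicitly given probability table (Section 6).
4. Under the Exponential Time Hypothesis (ETH), we show that time $N^{\log N/(\log\log N)^{O(1)}}$ is necessary for some $\delta>0$, already for Euclidean product metrics with $p=2$. In polynomial time a ratio of $1+\kappa$ is attainable, and under ETH its linear growth in $\kappa$ is necessary (Section 7).

The longer proofs are in the Supplementary Materials.

## 2 Background

**Setup.** Let $(\mathcal Z,c)$ be a finite metric space of records. Each record $z$ has a group $D(z)\in\mathcal D$ and a label $Y(z)\in\mathcal Y$, with $|\mathcal D|,|\mathcal Y|\ge2$. The *cell* $(d,y)$ consists of the records with group $d$ and label $y$. We assume that all cells are nonempty.

The data form a probability vector $\mu$ on $\mathcal Z$, possibly with zero entries. A reweighting is another probability vector $\nu$. We write $\nu(d,y)$ for the mass of a cell and $\nu_D,\nu_Y$ for the marginals.

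**Wasserstein Distance.** For a fixed integer $p\ge1$, let

$$W(\mu,\nu)=\Big(\min_{\pi}\sum_{z,z'}c(z,z')^p\,\pi(z,z')\Big)^{1/p},$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. The input lists $\mu$ and the costs $c^p$ as rational numbers. Irrational distances can be rounded up to a fine grid, which preserves the triangle inequality. Implicit constants may depend on $p$.

**Projection onto Parity and Independence.** When individuals keep their group, projection onto parity leads to a convex barycenter problem (Jiang et al. 2019; Chzhen et al. 2020; Le Gouic, Loubes, and Rigollet 2020). Fair Wasserstein coresets prescribe the outcome distribution (Xiong et al. 2024b). Our problem fixes neither marginal.

Çelik et al. (2021) describe the distance to independence as a piecewise algebraic function and study the number and degrees of its pieces. Pirhadi et al. (2024) use alternating optimization for the conditional analogue. The closest multiplicative result we know is the approximation scheme for entrywise $\ell_1$ low-rank approximation of Ban et al. (2019). Its rank-one case is closely related to our problem for the discrete metric.

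**Approximation by Conditioning.** Our LP follows the lifting method of Sherali and Adams (1990). Its analysis adapts the potential argument of correlation rounding (Barak, Raghavendra, and Steurer 2011; Raghavendra and Tan 2012; Brandão and Harrow 2013). Applied directly, that argument gives an additive error proportional to the diameter, which can far exceed the optimum. We obtain relative error by conditioning on moves between groups, sampled in proportion to their cost, and by proving a repair bound with the same weighting.

## 3 The Optimization Problem

Given a rational tolerance $\epsilon\in[0,1]$, call $\nu$ *fair* if

$$\nu(d,y)\,\nu_D(d')\le(1+\epsilon)\,\nu(d',y)\,\nu_D(d)\qquad\text{for all }d,d',y.\tag{1}$$

These are the pairwise constraints of Xiong et al. (2024a) with denominators cleared. We study

$$\mathrm{OPT}=\min\{W(\mu,\nu):\nu\text{ is fair}\}.$$

As they observe with a different normalization, $\nu$ is fair exactly when it has a *witness* $t\in\mathbb R_+^{\mathcal Y}$:

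$$\nu_D(d)\,t_y\le\nu(d,y)\le(1+\epsilon)\,\nu_D(d)\,t_y\qquad\text{for all }d,y.\tag{2}$$

Indeed, one can take $t_y$ to be the smallest conditional probability of $y$ among groups of positive mass. Summing (2) over $d$ gives $t\le\nu_Y\le(1+\epsilon)t$.

For fixed $t$, let $H(t)$ be the minimum of $W(\mu,\nu)$ subject to (2). Computing $H(t)$ is an LP, and $\mathrm{OPT}=\min_tH(t)$.

**Overlap.** Let $\rho(d,d')$ be the smallest distance between a record of group $d$ and a record of group $d'$. The *overlap parameter* $\kappa\ge1$ is the least number such that

$$\operatorname{dist}\big(z,\ \text{cell }(d',Y(z))\big)\le\kappa\,\rho(D(z),d')\qquad\text{for all }z,d'.\tag{3}$$

Two cases are of particular interest.

- *Euclidean datasets.* Encode groups and labels as one-hot vectors and append the features. Suppose each record has, in every other group, a record with the same label within feature distance $\Lambda$. Then $\kappa\le\sqrt{1+\Lambda^2/2}$.
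- *Product instances.* Let $\mathcal Z=\mathcal D\times\mathcal Y$ and $c=\|(\rho,\sigma)\|_q$, for arbitrary metrics $\rho,\sigma$ on the factors and $q\in[1,\infty]$. Then $\kappa=1$. For $\epsilon=0$, OPT is the Wasserstein distance to independence.

## 4 Reformulations of the Optimization Problem

We will produce a list of vectors $t$, one of which nearly minimizes $H$. Step 1 relaxes the problem and bounds the cost of repairing a relaxed solution. Step 2 links many relaxed solutions so that one of them is cheap to repair. Step 3 recovers the weights.

### Step 1: A Linear Relaxation and Its Defect

An *edge* is a pair $e=(s,d)\in\mathcal D^2$, and its weight is $w_e=\rho(s,d)^p$. For a budget $B>0$, let $\mathcal K_B$ be the polytope of nonnegative tuples $x=(\pi,t,F,G)$ satisfying the following conditions.

The coupling $\pi$ has first marginal $\mu$ and cost $\sum c^p\pi\le B$. Denote its second marginal by $\nu$, and the mass it sends from group $s$ to group $d$ by $f_{sd}$. For each edge, $F_e$ and $G_e$ are vectors indexed by $\mathcal Y$, subject to

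$$\begin{aligned}
&\textstyle\sum_dF_{sd}=\mu_D(s)\,t, &&F_e\le G_e\le(1+\epsilon)F_e,\\
&\textstyle\sum_yG_e(y)=f_e, &&\textstyle\sum_sG_{sd}(y)=\nu(d,y).
\end{aligned}\tag{4}$$

These conditions imply $\|t\|_1\le1$ and $\sum_ew_ef_e\le B$.

A fair $\nu$ with $W(\mu,\nu)^p\le B$ gives an *exact point* of $\mathcal K_B$. Take an optimal coupling and a witness, and set

$$F_e=f_et,\qquad G_{sd}(y)=f_{sd}\,\nu(d,y)/\nu_D(d),$$

with $0/0=0$. For a general point, define the *defect*

$$\Delta(x)=\sum_ew_e\,\|F_e-f_et\|_1 .$$

**Lemma 1 (Repair).** For every $x\in\mathcal K_B$ there is a fair $\nu'$, with witness $t$ and the same group and label marginals as $\nu$, such that

$$W(\nu,\nu')\le2\kappa\,(2\Delta(x))^{1/p}.$$

*Proof Sketch.* Redistribute the vectors $G_e$ among the edges leaving each group until each lies between $f_et$ and $(1+\epsilon)f_et$. The change on each edge can be bounded by that edge's own error $\|F_e-f_et\|_1$. Condition (3) converts these changes into transport. See Supplementary Material A. ∎

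### Step 2: Conditioning on Cost-Weighted Edges

Let $E=\mathcal D^2\cup\{\bot\}$. Fix a depth $k$, a number $\eta>0$, and a reference vector $h\in\mathbb R_+^{\mathcal Y}$. The reference will be an approximate upper bound on the witness. The choice $h\equiv1$ is always valid.

For every multiset $S$ of at most $k$ elements of $E$, introduce a mass $m^S\ge0$ and a point $x^S\in m^S\mathcal K_B$. For $|S|<k$, impose

$$\begin{aligned}
&m^{S+e}=w_ef^S_e/B, &&t^{S+e}=w_eF^S_e/B\qquad(e\in\mathcal D^2),\\
&\textstyle\sum_{e\in E}m^{S+e}=m^S, &&\textstyle\sum_{e\in E}t^{S+e}=t^S.
\end{aligned}\tag{5}$$

Also impose

$$m^{\emptyset}=1,\qquad\|(t^S-m^Sh)_+\|_1\le\eta\,m^S\quad\text{for }|S|=k.\tag{6}$$

This is an LP with $\binom{k+|E|}{k}$ copies of $\mathcal K_B$. The following form of the entropy argument will show that some copy has small defect.

**Lemma 2.** Let $T_0,\dots,T_k$ be a martingale on a finite probability space, with $T_j\ge0$ and $\|T_j\|_1\le1$. Suppose that always $\|(T_k-h)_+\|_1\le\eta$, where $\|h\|_1\le\Gamma$ and $\Gamma\ge1$. If $k\ge2(1+\ln\Gamma)/\eta^2$, then $\mathbb E\|T_{j+1}-T_j\|_1\le3\eta$ for some $j<k$.

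*Proof.* Let $g_j$ be the conditional expectation at time $j$ of $\min(T_k,h)$. Then $0\le g_j\le h$, $\|g_j\|_1\le1$, and $\|T_j-g_j\|_1\le\eta$.

On such vectors, $\Psi(g)=\sum_yg_y\ln(g_y/h_y)$ is at most 0. By the log-sum inequality it is at least $-1-\ln\Gamma$. It is also 1-strongly convex in $\ell_1$, because $\sum_yv_y^2/g_y\ge\|v\|_1^2$. Hence

$$\tfrac12\sum_{j<k}\mathbb E\|g_{j+1}-g_j\|_1^2\le\mathbb E\Psi(g_k)-\mathbb E\Psi(g_0)\le1+\ln\Gamma.$$

Some $j$ therefore has $\mathbb E\|g_{j+1}-g_j\|_1\le\eta$. Replacing $g$ by $T$ adds at most $2\eta$. ∎

### Step 3: Recovering Fair Weights

> **Algorithm 1.** Input: $\delta\in(0,1]$, a radius $R>0$, and $h$ with $\|h\|_1\le\Gamma$, where $\Gamma\ge1$.
>
> 1. Set $B=R^p$, $\eta=\frac16\big(\frac{\delta}{2\kappa}\big)^p$, and $k=\lceil2(1+\ln\Gamma)/\eta^2\rceil$.
> 2. Find a solution of (5)–(6). Stop if none exists.
> 3. For every $S$ with $m^S>0$, solve the LP defining $H(t^S/m^S)$.
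> 4. Return the best reweighting found.

**Lemma 3.** Suppose some fair $\nu$ has $W(\mu,\nu)\le R$ and $\|(\nu_Y-h)_+\|_1\le\eta$. Then Algorithm 1 returns a fair reweighting at distance at most $(1+\delta)R$ from $\mu$.

*Proof.* Let $x$ be an exact point for $\nu$. Put $\phi_e=w_ef_e/B$ for edges $e$, and $\phi_\bot=1-\sum_e\phi_e\ge0$. The values $m^S=\prod_{e\in S}\phi_e$ and $x^S=m^Sx$ satisfy (5). They satisfy (6) because $t\le\nu_Y$. So the LP is feasible.

Now take any solution. Start a random walk at $S_0=\emptyset$, and move from $S$ to $S+e$ with probability $m^{S+e}/m^S$. By the second line of (5), $T_j=t^{S_j}/m^{S_j}$ is a martingale. By the first line,

$$\mathbb E\big[\|T_{j+1}-T_j\|_1\mid S_j=S\big]
=\sum_{e\in E}\frac{\|t^{S+e}-m^{S+e}T_j\|_1}{m^S}
\ge\frac{\Delta(x^S/m^S)}{B}.$$

Lemma 2 gives an $S$ with $\Delta(x^S/m^S)\le3\eta B$. Lemma 1 and the triangle inequality yield

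$$H(t^S/m^S)\le R+2\kappa(6\eta)^{1/p}R=(1+\delta)R.\qquad∎$$

**Theorem 4.** For every instance with nonempty cells and overlap parameter $\kappa$, every $\epsilon\in[0,1]$, and every $\delta\in(0,1]$, a fair $\nu$ with $W(\mu,\nu)\le(1+\delta)\mathrm{OPT}$ can be computed deterministically in time

$$\operatorname{poly}(N)\cdot|\mathcal D|^{O((\kappa/\delta)^{2p}\log|\mathcal Y|)}.$$

*Proof.* If $\mu$ is fair, return it. Otherwise $\mu$ violates (1) by some $\xi\ge2^{-\operatorname{poly}(N)}$. Moving mass $\zeta$ changes that violation by at most $6\zeta$. Thus

$$\tfrac{\xi}{6}\min_{z\ne z'}c(z,z')^p\le\mathrm{OPT}^p\le\max_{z,z'}c(z,z')^p.$$

Among $\operatorname{poly}(N)/\delta$ powers of $1+\delta$, some $R$ therefore satisfies $\mathrm{OPT}\le R\le(1+\delta)\mathrm{OPT}$.

Run Algorithm 1 for each of these powers, with $h\equiv1$ and $\Gamma=|\mathcal Y|$, and return the best result. Its ratio is at most $(1+\delta)^2$. The number and encoding lengths of the LPs are $\operatorname{poly}(N/\delta)\,|\mathcal D|^{O(k)}$. Finally, replace $\delta$ by $\delta/3$. ∎

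**Integer Weights.** Suppose $\mu$ is the empirical distribution of $n$ samples. An optimal coupling of $\mu$ and $\nu$, multiplied by $n$, is a flow with integer supplies through records, cells, and groups. Bound each cell and group total by its floor and ceiling. Integrality of minimum-cost flow then gives integer weights of no greater cost. Their totals differ by less than one from those of the exactly fair table $n\nu$. The rounded weights need not satisfy (1) exactly.

## 5 Polynomial-Time Cases

The depth in Algorithm 1 depends on the labels only through $\ln\Gamma$. A good reference vector therefore removes the logarithm from the exponent.

**Theorem 5.** In the setting of Theorem 4, the following hold.

**(a)** If $|\mathcal D|$ or $|\mathcal Y|$ is fixed, ratio $1+\delta$ is attainable in time $\operatorname{poly}(N,\kappa/\delta)$.

**(b)** For any $\Gamma\ge1$, one can find a fair reweighting within a factor $1+\delta$ of the best fair $\nu$ with $\nu_Y\le\Gamma\mu_Y$, in time $\operatorname{poly}(N)\,|\mathcal D|^{O((\kappa/\delta)^{2p}\log(2\Gamma))}$.

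**(c)** On product instances whose label metric has doubling dimension at most $m$, where $m\ge1$, ratio $1+\delta$ is attainable in time $\operatorname{poly}(N)\,|\mathcal D|^{O(m\delta^{-2p}\log(2/\delta))}$. The bound with $m=1$ also holds for categorical labels, meaning that all distinct labels are equally far apart.

**(d)** Ratio $1+\kappa$ is attainable in time $\operatorname{poly}(N)$.

The proof is in Supplementary Material A. In (c), the metric on groups is arbitrary. When $\epsilon=0$ the two factors play symmetric roles, so either one may satisfy the hypothesis. Table 1 compares the cases.

| Setting | Ratio | Time |
|---|---|---|
| General | $1+\delta$ | $N^{O(\log N)}$ |
| General | $1+\kappa$ | polynomial |
| Fixed number of groups or labels | $1+\delta$ | polynomial |
| Product metric, categorical or bounded-dimensional labels | $1+\delta$ | polynomial |

*Table 1: Guarantees for real-valued weights, with $p$, $\kappa$, and $\delta$ fixed.*

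## 6 Extension to Independence of Many Variables

Let $\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_r$, with each $|\mathcal X_i|\ge2$, and let $c$ be an $\ell_q$ combination of metrics on the factors. The table $\mu$ is given explicitly, so $r\le\log_2N$.

**Theorem 6.** For $\delta\in(0,1]$, a product distribution on $\mathcal Z$ whose distance from $\mu$ is within a factor $1+\delta$ of the minimum can be computed in time $N^{O(r^{2p+2}\delta^{-2p}\log N)}$. For fixed $\delta$ this is quasi-polynomial, whatever the number of factors.

*Proof.* For each $i$, regard coordinate $i$ as the group and the other coordinates as the label, with $\epsilon=0$. This is a product instance, and (4) forces $t=\nu_{-i}$, the marginal on the other coordinates.

Let each $x^S$ consist of a point in each of these $r$ scaled polytopes, all sharing one coupling. Index the copies by multisets over the disjoint union of the alphabets $E_1,\dots,E_r$. Require $m^\emptyset=1$. For each $i$, impose (5) together with $\sum_{e\in E_i}\nu^{S+e}=\nu^S$. A product distribution within distance $R$ of $\mu$ gives a feasible solution, as in Lemma 3.

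Given any solution, let the walk choose $i$ uniformly before each step. Then $\nu^{S_j}/m^{S_j}$ is a martingale. Taking marginals contracts $\ell_1$, so its expected increment is at least the average of the $r$ defects divided by $B$. Lemma 2, with $h\equiv1$ and $\Gamma=|\mathcal Z|$, gives a normalized copy whose defects are all at most $3r\eta B$. For its target $\nu$, Lemma 1 gives

$$W(\nu,\nu_i\otimes\nu_{-i})\le2(6r\eta)^{1/p}R\qquad\text{for every }i.$$

Discarding coordinates does not increase $W$, and neither does adjoining a common independent factor. The same bound therefore holds between consecutive hybrids $\nu_1\otimes\dots\otimes\nu_i\otimes\nu_{>i}$. Hence

$$W(\mu,\nu_1\otimes\dots\otimes\nu_r)\le R+2r(6r\eta)^{1/p}R.$$

Take $\eta=(\delta/2r)^p/(6r)$ and return the best product of marginals over all copies. Search over $R$ as in Theorem 4. Its lower bound on OPT applies, because a non-product $\mu$ violates (1) for one of the $r$ splits. Rescale $\delta$ to finish. ∎

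## 7 Lower Bounds

ETH states that 3SAT has no algorithm running in time subexponential in the number of variables.

**Theorem 7.** Assume ETH. There are constants $C,\delta_0,\gamma_1>0$ such that no deterministic algorithm running in time $N^{\log N/(\log\log N)^C}$ can do either of the following.

**(a)** Approximate OPT within a factor $1+\delta_0$ on product instances with Euclidean factors, $p=q=2$, and $\epsilon=0$.

**(b)** Approximate OPT within a factor $\gamma_1K$ on Euclidean datasets with $\kappa\le K$. Here $p$ and $\epsilon\in[0,1]$ are arbitrary fixed values, and $K$ is any sufficiently large constant.

The dimension is unrestricted. Both claims hold even if $\mu$ is the empirical distribution of an explicitly listed dataset containing every record.

*Proof Sketch.* We encode a formula as a game with independent questions, following Aaronson, Impagliazzo, and Moshkovitz (2014) and the partition version of Babichenko, Papadimitriou, and Rubinstein (2016). In (b), features mark the consistent pairs of answers.

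In (a) there are no features. Two identical random signs can be made independent most cheaply by keeping one and replacing the other by zero. This choice tests one bit of consistency. To place many such tests in Euclidean space while keeping a constant gap, we distribute the bits by secret sharing (Shamir 1979). See Supplementary Material B. ∎

Part (a) nearly matches Theorem 4, and part (b) matches Theorem 5(d) up to a constant. The proof of (b) also shows that some overlap condition is needed: for unrestricted $\kappa$, approximation within any constant factor is NP-hard.

## 8 Conclusions

Under bounded overlap, pairwise fair Wasserstein reweighting with real weights has a quasi-polynomial approximation scheme. The distance to independence under a product metric has one with no further assumption. Under ETH, the $N^{O(\log N)}$ running time for two variables is nearly optimal.

The exponents are large, so the general scheme is a theoretical result. Three questions remain open here: the best dependence on $\kappa/\delta$, a scheme for exactly fair integer weights, and conditional parity when mass can move between strata.

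---

# Supplementary Materials

## A: Proofs for the Algorithms

### Proof of Lemma 1

Put $\Delta_e=\|F_e-f_et\|_1$. We modify $G$ in two stages, preserving every sum $\sum_dG_{sd}(y)$.

*Restoring the bounds.* Fix $s$ and $y$, and consider the edges $e$ leaving $s$. By (4), the numbers $F_e(y)-f_et_y$ sum to zero. Write $G_e(y)=\theta_eF_e(y)$ with $\theta_e\in[1,1+\epsilon]$.

If all these numbers vanish, change nothing. Otherwise let $\bar\theta$ be the average of the $\theta_e$ with weights $(F_e(y)-f_et_y)_+$, and set

$$G^1_e(y)=\begin{cases}\theta_ef_et_y&\text{if }F_e(y)\ge f_et_y,\\ G_e(y)+\bar\theta\,(f_et_y-F_e(y))&\text{otherwise.}\end{cases}$$

The mass removed equals the mass added. Moreover,

$$f_et\le G_e^1\le(1+\epsilon)f_et,\tag{7}$$

and $\|G^1_e-G_e\|_1\le(1+\epsilon)\Delta_e$.

*Restoring the edge masses.* Fix $s$. The imbalances $r_e=\|G^1_e\|_1-f_e$ sum to zero over edges leaving $s$, and $|r_e|\le(1+\epsilon)\Delta_e$. Consider the arrays $G'$ that satisfy (7), have the same sums over $d$ as $G^1$, and obey

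- $G'_e\le G^1_e$ and $\|G'_e\|_1\ge f_e$ if $r_e\ge0$;
- $G'_e\ge G^1_e$ and $\|G'_e\|_1\le f_e$ if $r_e<0$.

This set is compact and contains $G^1$. Choose a member with least total absolute imbalance.

Suppose that imbalance is positive. Then some edge $e$ has a surplus and some $e'$ has a deficit. By (7), $f_e$ and $f_{e'}$ are positive. Some label $y$ satisfies

$$G'_e(y)/f_e>G'_{e'}(y)/f_{e'}.$$

Both ratios lie in $[t_y,(1+\epsilon)t_y]$. We can therefore move a small mass at label $y$ from $e$ to $e'$, contradicting minimality.

Thus $\|G'_e\|_1=f_e$ for all $e$. Each vector changed monotonically, so $\|G'_e-G^1_e\|_1=|r_e|$. Consequently

$$\|G'_e-G_e\|_1\le2(1+\epsilon)\Delta_e\le4\Delta_e.\tag{8}$$

The table $\sum_sG'_{sd}(y)$ has the same two marginals as $\nu$ and satisfies (2).

*Transport.* For each $s,y$, match the excesses $(G_{sd}(y)-G'_{sd}(y))_+$ to the shortages $(G'_{sd'}(y)-G_{sd'}(y))_+$. Move each matched amount from cell $(d,y)$ to cell $(d',y)$. The total taken from $(d,y)$ is at most $\sum_sG_{sd}(y)=\nu(d,y)$, so the mass is available.

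By (3), any record in $(d,y)$ is within $\kappa\rho(d,s)$ of a record in $(s,y)$. That record is within $\kappa\rho(s,d')$ of one in $(d',y)$. Each unit moved therefore costs at most $2^{p-1}\kappa^p(w_{sd}+w_{sd'})$. By (8), the resulting $\nu'$ satisfies

$$W(\nu,\nu')^p\le2^{p-1}\kappa^p\sum_ew_e\|G'_e-G_e\|_1\le(2\kappa)^p\cdot2\Delta(x).\qquad∎$$

### Proof of Theorem 5

In (a)–(c), search over $R$ as in Theorem 4 and rescale $\delta$ by a constant at the end.

**(a)** For fixed $|\mathcal D|$, the number of copies is at most $(k+1)^{|E|}$, which is polynomial in $\kappa/\delta$ and $\log|\mathcal Y|$.

For fixed $|\mathcal Y|$, cover $[0,1]^{\mathcal Y}$ by boxes $[t^-,t^+]$ of side $\eta/|\mathcal Y|$. For each box, look for a point of $\mathcal K_B$ with $t^-\le t\le t^+$ and $f_et^-\le F_e\le f_et^+$. If $R\ge\mathrm{OPT}$, some box admits an exact point. Every point found has defect at most $\eta B$, so Lemma 1 gives $H(t)\le(1+\delta)R$.

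**(b)** Apply Lemma 3 with $h=\Gamma\mu_Y$.

**(c)** By (2), passing the labels through a Markov kernel that does not depend on the group preserves fairness. Let $\nu$ be optimal, and let $\mathrm{OPT}\le R\le(1+\delta)\mathrm{OPT}$.

*Doubling dimension $m$.* This means that every ball is covered by $2^m$ balls of half its radius. Choose a maximal set $\mathcal N$ of labels with pairwise distances greater than $\delta R$. Moving each label of $\nu$ to a nearest point of $\mathcal N$ gives a fair $\nu'$ with $W(\mu,\nu')\le(1+\delta)R$.

Put $R'=(1+\delta)R\eta^{-1/p}=O(R/\delta)$. For $y\in\mathcal N$, let $h_y$ be the $\mu_Y$-mass within distance $R'$ of $y$. Set $h_y=0$ elsewhere. By Markov's inequality, an optimal coupling of $\mu$ and $\nu'$ moves mass at most $\eta$ farther than $R'$. Hence $\|(\nu'_Y-h)_+\|_1\le\eta$.

A ball of radius $R'$ contains at most $(2/\delta)^{O(m)}$ points of $\mathcal N$, so $\|h\|_1\le(2/\delta)^{O(m)}$. Apply Lemma 3 with radius $(1+\delta)R$.

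*Categorical labels.* Let distinct labels have distance $\sigma_0$, and let

$$A=\{y:\nu_Y(y)>(1+\delta^{-p})\mu_Y(y)\}.$$

An optimal coupling changes the label of mass at least $\delta^{-p}\mu_Y(A)$. Therefore $\sigma_0^p\mu_Y(A)\le\delta^p\mathrm{OPT}^p$.

Replace every target label in $A$ by an independent draw from $\mu_Y$. The result $\nu'$ is fair and satisfies $\nu'_Y\le(2+\delta^{-p})\mu_Y$. The distance of a coupled pair can increase only if its source and target had the same label in $A$. Such pairs have mass at most $\mu_Y(A)$, and the increase is at most $\sigma_0$. Minkowski's inequality gives $W(\mu,\nu')\le(1+\delta)\mathrm{OPT}$. Now apply (b).

**(d)** With the added constraint $\nu_D=\mu_D$, condition (1) is linear. Solve the resulting LP.

To bound its value, take an exact point for an optimal $\nu$. Move mass $G_{sd}(y)$ from cell $(d,y)$ to cell $(s,y)$. By (4), the result is fair and has group marginal $\mu_D$. By (3), the move costs at most $\kappa^p\sum_ew_ef_e\le\kappa^p\mathrm{OPT}^p$. The triangle inequality finishes the proof. ∎

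## B: Proof of Theorem 7

### The consistency game

We use the PCP theorem of Dinur (2007) in its standard bounded-occurrence form. It maps a 3CNF formula with $M_0$ clauses, in polynomial time, to one with $M=M_0\operatorname{polylog}M_0$ clauses in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates $\Omega(M)$ clauses. Under ETH, the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) rules out distinguishing these cases in time $2^{M/\log^{C'}M}$ for a suitable constant $C'$.

Partition the clauses into $O(\sqrt M)$ blocks of size $O(\sqrt M)$. Each variable shares a block with $O(\sqrt M)$ other variables. Color the variables greedily so that variables sharing a block get different colors, and then split the large color classes. This gives $O(\sqrt M)$ classes of size $O(\sqrt M)$, and **each block shares at most one variable with each class**. Add empty blocks and classes so that the set $U$ of blocks and the set $V$ of classes both have size $\ell=\Theta(\sqrt M)$.

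An *answer* for $u\in U$ is an assignment to its variables that satisfies its clauses. We may assume one exists, since otherwise unsatisfiability is detected in time $2^{O(\ell)}$. An answer for $v\in V$ is any assignment to its variables. Two answers are *inconsistent* if they disagree on their shared variable.

A satisfying assignment makes all pairs consistent. In the unsatisfiable case, the class answers together violate $\Omega(M)$ clauses. Each violated clause produces an inconsistent pair, and each pair arises from $O(1)$ clauses. Averaging gives a constant $\gamma>0$ with the following property.

> $(\ast)$ In the unsatisfiable case, draw $u$ and $v$ uniformly and independently. Draw their answers independently, from distributions depending only on $u$ and only on $v$, respectively. The answers are inconsistent with probability at least $\gamma$.

### Proof of (b)

Groups are pairs $(u,\alpha)$ of a block and an answer. Labels are pairs $(v,\alpha')$ of a class and an answer. Each cell contains one record. Its feature is $L\mathbf e_{uv}$ if the answers are consistent and $L\mathbf e_\bot$ otherwise, where the vectors $\mathbf e$ are orthonormal. With $L=K/2$, we have $\kappa\le\sqrt{1+L^2}\le K$. For each $(u,v)$, let $\mu$ put mass $\ell^{-2}$ on one consistent record.

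In the satisfiable case, move that mass to the record given by the satisfying assignment. The result is a product distribution and no feature changes. So $\mathrm{OPT}\le2$.

In the unsatisfiable case, couple $\mu$ to a fair $\nu$, and let $\zeta$ be the mass whose feature changes. Then $\nu$ gives mass at most $\zeta$ to inconsistent cells. Its marginals on $U$ and on $V$ are within total variation $\zeta$ of uniform. By $(\ast)$, $\nu_D\otimes\nu_Y$ gives mass at least $\gamma-2\zeta$ to inconsistent cells.

Condition (2) implies $\nu\ge\frac12\nu_D\otimes\nu_Y$. Hence $\zeta\ge\gamma/4$, and

$$\mathrm{OPT}\ge\sqrt2\,L(\gamma/4)^{1/p}\ge\gamma K/8.$$

This is the required gap.

For unrestricted $\kappa$, use single clauses as blocks and single variables as classes. The instance then has polynomial size, and $(\ast)$ holds with $\gamma=1/(|U||V|)$. A polynomially large $L$ gives any constant gap.

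### Proof of (a)

**A one-bit test.** Let $\varphi,\psi\in\{-1,0,1\}$ be independent. Let $j$ be a uniform sign, coupled with them arbitrarily. Put $J=j-\varphi-\psi$. Since $2\,\mathbb E\varphi\,\mathbb E\psi\le\frac12(\mathbb EJ)^2\le\frac12\mathbb EJ^2$, we have

$$\mathbb E\big[(j-\varphi)^2+(j-\psi)^2\big]
=1+\mathbb EJ^2-2\,\mathbb E\varphi\,\mathbb E\psi
\ge1+\tfrac12\Pr(|\varphi|=|\psi|).\tag{9}$$

The last step uses that $J$ is odd when $|\varphi|=|\psi|$.

For an answer $\alpha$ to $u$, let $x_v(\alpha)$ be its value on the variable shared with $v$, or 0 if there is none. For an answer $\alpha'$ to $v$, let $x'_u(\alpha')$ be the complement of its value on that variable, or 1 if there is none. The answers are inconsistent exactly when these two bits are equal.

We now construct $\mathcal D$, with one cluster of points for each $u\in U$. The construction of $\mathcal Y$ is the same, with $U,V$ exchanged and $x'$ in place of $x$.

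**Keys and views.** Choose words $\chi_v\in[4]^s$ for $v\in V$, with $s=O(\log\ell)$ even, so that any two agree in at most $s/2$ positions. Greedy selection works, because a random word agrees with a given word in more than $s/2$ positions with probability at most $e^{-s/8}$. Choose a prime $Q$ with $s<Q\le2s$.

A *key* in cluster $u$ is a tuple $z=(\alpha,b,\tau,(P_v)_{v\in V})$. Here $\alpha$ is an answer to $u$, $b$ is a bit, and $\tau$ is a sign. Each $P_v$ is a polynomial over $\mathbb F_Q$ of degree at most $s/2$ with

$$P_v(0)=x_v(\alpha)\oplus b.$$

For $(i,a)\in[s]\times[4]$, define the symbol $z_{i,a}=(P_v(i))_{v:\chi_v(i)=a}$. The *view* of $z$ from $v$ is $z|v=(z_{i,\chi_v(i)})_{i\in[s]}$.

A view contains $s$ values of $P_v$, so it determines $P_v$. It contains at most $s/2$ values of each other polynomial. If $\alpha$ is fixed and the rest of the key is uniform, these other values are uniform and independent of $P_v$, and $P_v(0)$ is a uniform bit. Thus **the view has a law $\lambda_v$ that does not depend on $\alpha$, and it is independent of $\tau$**.

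For $\omega$ in the support of $\lambda_v$, let $\bar\omega$ be the bit $P_v(0)$ that it encodes. If a key $z$ has $P_v(0)\ne\bar\omega$, then $z|v$ and $\omega$ differ in at least $s/2$ positions. This is because distinct polynomials of degree at most $s/2$ agree at no more than $s/2$ points.

**The embedding.** Besides its keys, cluster $u$ contains a *source point* $(v,\omega,j)$ for each $v$, each $\omega$ in the support of $\lambda_v$, and each sign $j$. Embed the points in five mutually orthogonal coordinate blocks:

$$\begin{aligned}
\text{key}&\mapsto\Big(15\mathbf e_u,\ \ s^{-1/2}\sum_{i,a}\mathbf e_{i,a,z_{i,a}},\ \ \mathbf e_b,\ \ \tau\mathbf e_{1-b},\ \ 0\Big),\\
\text{source}&\mapsto\Big(15\mathbf e_u,\ \ 3s^{-1/2}\sum_i\mathbf e_{i,\chi_v(i),\omega_i},\ \ \tfrac12\mathbf e_{\bar\omega},\ \ j\mathbf e_{\bar\omega},\ \ 5\mathbf e_{u,v,\omega,j}\Big).
\end{aligned}$$

Consider a source point and a key in one cluster. Let $\theta$ be the fraction of positions where $z|v$ and $\omega$ differ. With $K_0=133/4$, their squared distance is

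$$K_0+6\theta+\big(j-\tau(\bar\omega\oplus b)\big)^2\ \ge\ K_0+\big(j-\tau x_v(\alpha)\big)^2.\tag{10}$$

Indeed, if $\bar\omega=P_v(0)$, the two squares coincide. Otherwise they differ by at most 3, while $6\theta\ge3$. Equality holds when $\omega=z|v$.

We also need the following bounds on squared distances.

| Pair of points | Squared distance |
|---|---|
| Source point and key in one cluster | $\le44$ |
| Two distinct source points | $\ge50$ |
| Any two points in one cluster | $\le75$ |
| Points in different clusters | $\ge450$ |

To define $\mu$, draw $u,v,j$ uniformly and independently, and then draw $\omega\sim\lambda_v$ and $\omega'\sim\lambda_u$ independently. The group is the source point $(v,\omega,j)$ in cluster $u$. The label is the source point $(u,\omega',j)$ in cluster $v$.

**The satisfiable case.** Draw $u,v$ uniformly and independently. Draw independent uniform keys $z,z'$ in those clusters that carry the satisfying answers. Their joint law is a product distribution.

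Exactly one of $\varphi=\tau x_v(\alpha)$ and $\psi=\tau'x'_u(\alpha')$ is nonzero, and $(u,v)$ determines which. Set $j=\varphi+\psi$, $\omega=z|v$, and $\omega'=z'|u$. Given $(u,v)$, the sign $j$ is uniform and independent of the views. The resulting source record therefore has law $\mu$. Equality in (10) gives

$$\mathrm{OPT}^2\le2K_0+1.$$

**The unsatisfiable case.** Take any coupling of $\mu$ with a product distribution $\nu$. We simplify it twice.

First, let $\zeta$ be the probability that the pair of clusters changes. Both cluster marginals of $\nu$ are within total variation $\zeta$ of uniform. Rescale the clusters in each factor to have equal mass, using any distribution on a cluster of mass zero. This gives a product distribution $\nu'$ within total variation $2\zeta$ of $\nu$.

Delete the part of the coupling that changes clusters, saving at least $450\zeta$. Delete at most $2\zeta$ further mass so that the remaining target marginal is at most $\nu'$. The unmatched parts of $\mu$ and $\nu'$ have equal mass in every pair of clusters. Coupling them within these pairs costs at most $3\zeta\cdot150$. We may therefore assume that the coupling preserves both clusters.

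Second, in each factor of the target, replace every source point by a fixed key of its cluster. The target remains a product distribution. By the table, the cost of a coordinate increases only if that coordinate had stayed in place, and then by at most 44. For the group to stay at a source point $(v,\omega,j)$, the target label must lie in cluster $v$. By independence, this has probability at most $1/\ell$. The same holds for the label, so the total increase is at most $88/\ell$.

Now condition on $(u,v)$. The two target keys are independent, with laws depending only on their own clusters, and the source sign $j$ is uniform. Combining (9), (10), and $(\ast)$ gives

$$\mathrm{OPT}^2\ge2K_0+1+\gamma/2-88/\ell.$$

For large $\ell$, the two cases differ by a constant factor.

### Size of the instances

Both constructions have bounded diameter, for fixed $K$ in (b). Mixing $\mu$ with a sufficiently small constant multiple of the uniform distribution gives every record positive mass and preserves the gaps up to constants. The number of records and a common denominator of their probabilities are at most $2^{\ell\operatorname{polylog}\ell}$.

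Each instance can therefore be written as a dataset of length $N\le2^{\sqrt M\operatorname{polylog}M}$, within time of the same form. For sufficiently large $C$, an algorithm running in time $N^{\log N/(\log\log N)^C}$ would distinguish the two cases in time $2^{M/\log^{C'}M}$. This contradicts ETH. ∎
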